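# EDGE STABILITY OF GRAPH NEURAL NETWORKS VIA FEATURE STABILITY ALONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for graph domain adaptation (GDA) require a graph neural network (GNN) to be stable in both its node features and its edges. Existing theory controls the two by different properties of the individual layers, *maximum frequency response (MFR)* and *spectral smoothness (SS)*. We ask whether the first kind of stability, imposed only on the network as a whole, already forces the second. It does, for every network with $K$ rounds of message passing that sends zero messages on zero input. (**i**) If signed edge weights are allowed, edge sensitivity is at most $K^2$ times feature sensitivity. The constant is optimal, so Markov's inequality for polynomials extends to nonlinear GNNs without loss. (**ii**) If feature stability is known only on nonnegative graphs, the worst-case effect of an edge perturbation of size $\varepsilon$ has order $\varepsilon$ for $K=1$ and exactly $\sqrt\varepsilon\log^{K-2}(1/\varepsilon)$ for each $K\ge2$. (**iii**) The hypothesis of (i) is equivalent to a quadratic inequality at a single node. (**iv**) Consequently, the domain divergence in GDA bounds can be controlled with no smoothness term and no dependence on weight norms, widths or graph size.

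## 1 INTRODUCTION

When a GNN moves to a new domain, its features and its edges both shift. You et al. (2023) bound the resulting risk through the Lipschitz constant of the encoder, which they express as $\max\{\mathcal O(\mathrm{SS}),\mathcal O(\mathrm{MFR})\}$. Here SS accounts for edges, MFR accounts for features, and each receives its own regularizer.

For one polynomial filter of degree $K$ on $[-1,1]$, the two quantities are linked by Markov's inequality, $\mathrm{SS}\le K^2\,\mathrm{MFR}$. The regularizers of You et al., however, compare the input and output of an entire nonlinear encoder. Such an encoder has no frequency response to which Markov's inequality applies. Moreover, a bound on its end-to-end gain says nothing about its layers, which may amplify a signal enormously and cancel it later. This leads to our question: *If a nonlinear GNN is stable in its features, end to end, how unstable can it be in its edges?* We answer it in three steps.

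(**i**) **A Markov inequality for GNNs.** Let $M$ be the Lipschitz constant in the features over all symmetric adjacency matrices of norm at most one. Then the edge Lipschitz constant, per unit feature norm, is at most $K^2M$ (Theorem 1). No nonlinear network does worse than the Chebyshev filter.

(**ii**) **The sharp law on nonnegative graphs.** A linear filter has the same worst-case gain on signed and on nonnegative graphs, but a nonlinear network need not. Under the weaker, nonnegative hypothesis, no Lipschitz estimate holds for $K\ge2$. A uniform modulus of continuity still exists, and we determine it: the second round costs a square root, and each later round costs one logarithm (Theorem 2).

(**iii**) **Certification and adaptation.** We characterize $M$ exactly by a condition that involves no graph (Theorem 3), and bound the domain divergence by feature stability alone (Corollary 1).

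## 2 RELATED WORKS

**Stability of GNNs.** Edge stability has been derived from regularity of the filters (Levie et al., 2019; Gama et al., 2020; Kenlay et al., 2021), and feature stability from bounds on filters or weights (Arghal et al., 2021; Abbahaddou et al., 2024). Recent estimates for GINs and general message passing are likewise built from layerwise constants (Gany et al., 2026; Amran et al., 2026). The closest observation to ours is due to Arghal et al., who note that constraining filter coefficients for either kind of stability gives a bound for the other. That argument needs control of every filter. We know of no earlier edge estimate for nonlinear GNNs that assumes only an end-to-end feature estimate.

**Graph domain adaptation.** You et al. (2023) specialize the optimal transport bounds of Redko et al. (2017) and Shen et al. (2018) to graph filters. Wan et al. (2026) treat random graph shift, again through layerwise constants.

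**Tools from elsewhere.** Theorem 1 reduces the nonlinear problem to the Banach-space Markov inequality of Sarantopoulos (1991). Reading a derivative from a doubled block matrix is standard for matrix functions (Mathias, 1996). Theorem 3 follows the separation argument of the lossless S-procedure and of $(D,G)$-scaling (Megretski & Treil, 1993; Meinsma et al., 2000). The Gram conditions in its proof are also used by Bousselmi et al. (2024). Fazlyab et al. (2019) give sufficient quadratic certificates for ordinary networks.

## 3 PRELIMINARIES

**Problem setup.** A *$K$-round network* consists of locally Lipschitz message maps $s_k(x,m_1,\dots,m_{k-1})\in\mathbb R^{d_k}$, $1\le k\le K$, and a locally Lipschitz output map $y(x,m_1,\dots,m_K)\in\mathbb R^{D'}$. Given a square matrix $A$ and features $X$ with rows $x_i\in\mathbb R^D$, its *run* is
$$m_{k,i}=\sum_jA_{ij}\,s_k(x_j,m_{1,j},\dots,m_{k-1,j}),\qquad F(A,X)_i=y(x_i,m_{1,i},\dots,m_{K,i}).\tag{1}$$
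We concatenate the rounds into $s,m\in\mathbb R^d$, where $d=\sum_k d_k$, and call $z=(x,m)$ the *state* of a node. Bold letters stack nodes as rows, so that $\mathbf m=A\mathbf s$. The run is continuous in $(A,X)$.

Throughout, networks are **centered**: $s_k(0)=0$ for all $k$. This covers every stack of layers $\sigma(\mathcal S(A)XW)$ with $\sigma(0)=0$ and polynomial filters of total degree $K$. It also covers GINs whose MLPs fix zero. Section 5 discusses biases.

**End-to-end MFR.** Let $\mathcal A$ be the set of symmetric matrices of all sizes with $\|A\|_{\rm op}\le1$. Let $\mathcal A_+$ be its entrywise nonnegative members, which include all symmetrically normalized adjacency matrices. Define
$$M=\sup_{A\in\mathcal A,\ X\ne X'}\frac{\|F(A,X)-F(A,X')\|_F}{\|X-X'\|_F},$$
and define $M_+\le M$ in the same way with $\mathcal A_+$. For $F=\mathcal S(A)X$, both equal the MFR $\max_{|\lambda|\le1}|\mathcal S(\lambda)|$.

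**Two classical facts.**

**Fact 1** (Sarantopoulos, 1991). Let $p$ be a real polynomial of degree at most $K$ on a real Banach space, with $|p|\le M$ on the closed unit ball. If $\|H\|\le\rho\le1$, then
$$|Dp(H)[E]|\le\kappa_K(\rho)M\|E\|,\qquad \kappa_K(\rho):=\min\Big\{K^2,\ \frac K{\sqrt{1-\rho^2}}\Big\}.$$
Composing with linear functionals extends this to vector-valued $p$.

**Fact 2** (Krein, 1947). A symmetric contraction from a subspace of $\mathbb R^n$ into $\mathbb R^n$ extends to a symmetric contraction of $\mathbb R^n$.

## 4 METHODS

### 4.1 A Markov Inequality for Nonlinear GNNs

The idea is to simulate a change of edges by a change of features on a larger graph. We first give nodes positive *masses* $\mu_i$, and write $D_\mu=\operatorname{diag}(\mu)$. Call $P$ *$\mu$-symmetric* if $\mu_iP_{ij}=\mu_jP_{ji}$. Set $\|X\|_\mu^2=\sum_i\mu_i|x_i|^2$. For $P$ and its blocks, $\|\cdot\|_\mu$ is the induced operator norm, so $\|P\|_\mu=\|D_\mu^{1/2}PD_\mu^{-1/2}\|_{\rm op}$.

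□ **Lemma 1.** If $P$ is $\mu$-symmetric and $\|P\|_\mu\le1$, then $F(P,\cdot)$ is $M$-Lipschitz in $\|\cdot\|_\mu$. If also $P\ge0$ entrywise, it is $M_+$-Lipschitz.

*Proof.* See Appendix A.

Call a network *reduced* if the vectors $s$ occurring in its runs on $\mathcal A$ span $\mathbb R^d$. For $T\in\mathbb R^{N\times d}$, let $F_T$ be the output of the *offset run*, in which $\mathbf m=P\mathbf s+T$.

□ **Lemma 2.** Every network agrees on $\mathcal A$ with a reduced network having the same number of rounds. For a reduced network, $P$ as in Lemma 1 and any $T$, the map $F_T(P,\cdot)$ is $M$-Lipschitz in $\|\cdot\|_\mu$.

*Proof.* See Appendix A.

Offsets let us hold all node states fixed while the graph varies. The feature Jacobian then becomes a bounded polynomial in the adjacency matrix, to which Fact 1 applies.

□ **Theorem 1.** Let $A,B$ be symmetric with operator norms at most $\rho\le1$. Every $K$-round network with $M<\infty$ satisfies
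$$\|F(A,X)-F(B,X)\|_F\le\kappa_K(\rho)\,M\,\|A-B\|_{\rm op}\|X\|_F.\tag{2}$$
The constant $\kappa_K(1)=K^2$ is optimal.

*Proof.* See Appendix B.

### 4.2 Extension to Nonnegative Graphs

Lemma 2 uses negative weights to cancel messages. Without them, any node attached to the graph also hears its neighbors and can react. We instead use a reflection: halving the mass of part of a graph has the same effect as attaching to it a second copy of the rest. That copy lies one hop farther from the nodes we observe, which permits induction on distance.

□ **Lemma 3.** Suppose $M_+\le1$. Let $H\ge0$ be $\mu$-symmetric on a node set $U\sqcup V$, with $\|H\|_\mu\le1-\gamma<1$ and $\|H_{UV}\|_\mu\le a$. Let $O\subset U$ be at least $k\ge1$ hops from $V$. Then deleting $V$ changes the output on $O$, in $\|\cdot\|_\mu$, by at most
$$C_{K,\gamma}\,a^{1/(K-k+1)}\|X\|_\mu$$
if $k\le K$, and does not change it if $k>K$.

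*Proof.* See Appendix C.

At distance one, the exponent is only $1/K$. A second reflection argument applies this estimate solely to cuts that are already extremely weak, and reaches the optimal rate. Write $|E|$ for the entrywise absolute value, so that $\||E|\|_{\rm op}\le\|E\|_F$. Put $w_K(0)=0$ and
$$w_1(\varepsilon)=\varepsilon,\qquad w_K(\varepsilon)=\sqrt\varepsilon\,\log^{K-2}(2+1/\varepsilon)\quad(K\ge2).$$

□ **Theorem 2.** There are constants $c_K,C_K>0$, depending only on $K$, for which the following hold.

(a) If $M_+<\infty$, $A,B\in\mathcal A_+$ and $\||A-B|\|_{\rm op}\le\varepsilon$, then
$$\|F(A,X)-F(B,X)\|_F\le C_K\,M_+\,w_K(\varepsilon)\,\|X\|_F.\tag{3}$$

(b) For each $\varepsilon\in(0,\frac12]$ there is a $K$-round network with scalar messages and $M_+\le1$ such that
$$\|F(A,X)-F(0,X)\|_F\ge c_K\,w_K(\varepsilon)\,\|X\|_F\quad\text{for}\quad A=\begin{pmatrix}0&\varepsilon\\ \varepsilon&0\end{pmatrix},\ X=\begin{pmatrix}1\\1\end{pmatrix}.$$

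*Proof.* See Appendices D and E.

The example has two nodes, so the rate is also sharp when $\varepsilon$ measures Frobenius distance.

### 4.3 Certification and Domain Adaptation

Although $M$ is a supremum over graphs of every size, it can be checked on one node. For two states $z,z'$, let $\delta x,\delta m,\delta s,\delta y$ denote the differences of the corresponding quantities.

□ **Theorem 3.** A reduced network has $M\le\upsilon$, where $\upsilon\ge0$, if and only if there are $d\times d$ matrices $Q\succeq0$ and $\Gamma=-\Gamma^{\mathsf T}$ such that, for all $z,z'$,
$$|\delta y|^2+\delta s^{\mathsf T}Q\,\delta s+\delta s^{\mathsf T}\Gamma\,\delta m\le\upsilon^2|\delta x|^2+\delta m^{\mathsf T}Q\,\delta m.\tag{4}$$

*Proof.* See Appendix F.

**What does this give for GDA?** The bound of You et al. (2023, Theorem 1) contains the divergence term $2C_gW_1(\mathbb P_S(Z),\mathbb P_T(Z))$. Here $Z=f(G)$ is the representation and $C_g$ is the Lipschitz constant of the classifier. Graphs are compared in the matching distance
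$$\eta(G_1,G_2)=\min_{\Sigma}\big\{\|X_1-\Sigma X_2\|_F+\|A_1-\Sigma A_2\Sigma^{\mathsf T}\|_F\big\},$$
where $\Sigma$ ranges over permutation matrices.

□ **Corollary 1.** Let $f=r\circ F$, where the readout $r$ is permutation invariant and 1-Lipschitz in Frobenius norm, such as the mean or the maximum. Let both domains consist of $N$-node graphs with $A\in\mathcal A$ and $\|X\|_F\le R$, and let $W$ be their Wasserstein distance under $\eta$. Then $f$ is $M\max\{1,K^2R\}$-Lipschitz, and hence
$$W_1(\mathbb P_S(Z),\mathbb P_T(Z))\le M\max\{1,K^2R\}\,W.$$
If the graphs are nonnegative, then also
$$W_1(\mathbb P_S(Z),\mathbb P_T(Z))\le M_+\big(W+C_KR\,w_K(W)\big).$$

*Proof.* See Appendix G.

Under the normalization $\|X\|_{\rm op}\le1$ of You et al., one may take $R=\sqrt D$.

## 5 EXAMPLES

We report no experiments. Three examples show the scope of the results.

(**i**) **The gain over layerwise bounds can be exponential.** Take $\sigma=\mathrm{ReLU}$, $\mathcal S_\pm(\lambda)=((1\pm\lambda)/2)^k$ and $v=(1,-1)/\sqrt2$. For scalar features,
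$$\sigma\big(\mathcal S_-(A)\,\sigma(\mathcal S_+(A)Xv)\,v^{\mathsf T}\big)=\tfrac12\sigma\big(4^{-k}(I-A^2)^kX\big).$$
Each filter has MFR $1$ and SS $k/2$, so the two-layer formula of You et al. (2023, Lemma 4) is at least $k$. Theorem 1, with $K=2k$, gives $2k^24^{-k}$. For networks without such cancellation, a layerwise bound may be the smaller one.

(**ii**) **Centering is necessary.** The uncentered network $F=\sin(nA\mathbf 1)$ has $M=0$, and its edge sensitivity is unbounded as $n\to\infty$. Any network becomes centered if we add an input channel $x^0$ and replace $s_k$ by $s_k-(1-x^0)s_k(0)$. Setting $x^0=1$ recovers the original network. The theorems then apply, with $M$, $M_+$ and $\|X\|_F$ including this channel.

(**iii**) **The implication cannot be reversed.** For $F=A\psi(X)$ with $\psi(x)=x\sin x$, the left side of (2) is at most $\|A-B\|_{\rm op}\|X\|_F$, yet $M_+=\infty$.

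## 6 CONCLUSIONS

For centered message passing, end-to-end feature stability forces edge stability. The optimal conversion is $K^2\varepsilon$ on signed graphs, and has order $\sqrt\varepsilon\log^{K-2}(1/\varepsilon)$ on nonnegative graphs when $K\ge2$. The hypothesis concerns all graphs in the class, so a penalty evaluated on training graphs does not certify it, whereas (4) does. We have not optimized the dependence of $C_K$ on $K$.

# APPENDIX

## A PROOFS FOR LEMMAS 1 AND 2

**Lemma 1.** Suppose first that the masses are integers. Replace node $i$ by $\mu_i$ clones, and join every clone of $i$ to every clone of $j$ with weight $P_{ij}/\mu_j$. The new matrix is symmetric, and nonnegative if $P$ is. It acts as $P$ on signals that are constant on clones and annihilates their orthogonal complement, so its norm is $\|P\|_\mu$. Cloned features produce the cloned output, and their Frobenius norm is $\|X\|_\mu$. This proves the claim for integer masses, and by scaling for rational ones. For real masses, fix $D_\mu^{1/2}PD_\mu^{-1/2}$, approximate $\mu$ by rationals and use continuity. ∎

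**Lemma 2.** Let $\mathcal V\subset\mathbb R^d$ be the span of the vectors $s$ in all runs on $\mathcal A$. The vectors $m$ in these runs also lie in $\mathcal V$. Order the coordinates by round, and delete each coordinate that, on $\mathcal V$, is a linear combination of earlier ones. A deleted coordinate of $m$ can be recomputed from retained coordinates of the same or earlier rounds. The resulting network is centered, is reduced, and agrees with $F$ on $\mathcal A$.

For a reduced network, a finite disjoint union of runs gives a run $(A_0,X_0)$ whose message matrix $\mathbf s_0$ has rank $d$. Shrinking $A_0$ slightly preserves this rank, so we may take $\|A_0\|_{\rm op}<1$. We call this a *spanning run*.

By continuity we may assume $\|P\|_\mu<1$. Choose $Z$ with $Z\mathbf s_0=T$, and set
$$P_n=\begin{pmatrix}P&Z\\ n^{-1}Z^{\mathsf T}D_\mu&A_0\end{pmatrix}.$$
This matrix is symmetric for the masses $\mu$ on the first block and $n$ on each node of the second. Its off-diagonal blocks have norm $O(n^{-1/2})$, so it is a contraction for large $n$. Apply Lemma 1 to the features $(X,X_0)$ and $(X',X_0)$, and retain only the outputs of the first block. As $n\to\infty$, the lower left block tends to zero. The second block then performs the spanning run, and the first receives $P\mathbf s+T$. The retained outputs therefore converge to $F_T(P,X)$ and $F_T(P,X')$. ∎

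## B PROOF FOR THEOREM 1

By Lemma 2 we may assume the network is reduced. Write $\Psi(z)=(s(z),y(z))$.

**Step 1: a bounded polynomial.** Fix any states $z_1,\dots,z_n$ at which $\Psi$ is differentiable. For a symmetric $n\times n$ matrix $H$, define $J(H)V=\dot{\mathbf y}$ by
$$\dot{\mathbf x}=V,\qquad(\dot s_i,\dot y_i)=D\Psi(z_i)(\dot x_i,\dot m_i),\qquad\dot{\mathbf m}=H\dot{\mathbf s}.\tag{5}$$
Solving round by round shows that $\dot{\mathbf m}_k$ is a polynomial in $H$ of degree at most $k$. Hence $J$ has degree at most $K$.

With $T=\mathbf m-H\mathbf s$, the fixed states form an offset run on $H$, and $J(H)$ is the derivative of $F_T(H,\cdot)$ there. Lemma 2 gives $\|J(H)\|\le M$ whenever $\|H\|_{\rm op}\le1$. By Fact 1, for $\|H\|_{\rm op}\le\rho$ and symmetric $H'$,
$$\Big\|\tfrac{d}{d\tau}\big|_{\tau=0}J(H+\tau H')V\Big\|_F\le\kappa_K(\rho)M\|H'\|_{\rm op}\|V\|_F.\tag{6}$$

**Step 2: a generic family of runs.** Put $E=B-A$ and $A_u=A+uE$. For $u,t\in[0,1]$, let $\mathbf z(u,t)$ be the run on $A_u$ with features $\Xi+tX$ and offset $T$. It is Lipschitz in $(u,t)$.

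For fixed $(u,t)$, the map $(\Xi,T)\mapsto\mathbf z$ has the locally Lipschitz inverse $\mathbf z\mapsto(\mathbf x-tX,\ \mathbf m-A_u\mathbf s)$. Thus null sets have null preimages. By the theorems of Rademacher and Fubini, almost every $(\Xi,T)$ has the following property: for almost every $(u,t)$, the map $\Psi$ is differentiable at all rows of $\mathbf z(u,t)$ and $\mathbf z(u,1)$. Fix such a pair $(\Xi,T)$.

Let $\Lambda_u(Y)$ be the output of (5) at the states $\mathbf z(u,1)$ when $\dot{\mathbf x}=0$ and the last equation is replaced by $\dot{\mathbf m}=A_u\dot{\mathbf s}+Y$. The map $\Lambda_u$ is linear, and the chain rule gives
$$\partial_u\mathbf y(u,1)=\Lambda_u\big(E\,\mathbf s(u,1)\big).\tag{7}$$

**Step 3: doubling.** Apply (6) to the $2N$ states $(\mathbf z(u,1),\mathbf z(u,t))$, with
$$H=\begin{pmatrix}A_u&0\\0&A_u\end{pmatrix},\qquad H'=\begin{pmatrix}0&E\\E&0\end{pmatrix},\qquad V=\begin{pmatrix}0\\X\end{pmatrix}.$$
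The first block of $J(H+\tau H')V$ is $\tau\Lambda_u(E\dot{\mathbf s}^{(2)})$, where $\dot{\mathbf s}^{(2)}$ is the second block of $\dot{\mathbf s}$. At $\tau=0$ we have $\dot{\mathbf s}^{(2)}=\partial_t\mathbf s(u,t)$. Therefore
$$\|\Lambda_u(E\,\partial_t\mathbf s(u,t))\|_F\le\kappa_K(\rho)M\|E\|_{\rm op}\|X\|_F.$$
Integrate in $t$, use (7), and integrate in $u$:
$$\|\mathbf y(1,1)-\mathbf y(0,1)\|_F\le\kappa_K(\rho)M\|E\|_{\rm op}\|X\|_F+\int_0^1\|\Lambda_u(E\,\mathbf s(u,0))\|_F\,du.$$
Now let $(\Xi,T)\to0$ through admissible pairs. The states remain in a compact set, so the maps $\Lambda_u$ are uniformly bounded. Centering gives $\mathbf s(u,0)\to0$ uniformly in $u$. This proves (2).

**Sharpness.** Let $F=\mathcal T_K(A)X$, where $\mathcal T_K$ is the Chebyshev polynomial, so that $M=1$. Take two nodes joined by an edge of weight one, $X=(1,1)^{\mathsf T}$ and $B=(1-\varepsilon)A$. The ratio of the left side of (2) to $\|A-B\|_{\rm op}\|X\|_F$ tends to $\mathcal T_K'(1)=K^2$. ∎

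## C PROOF FOR LEMMA 3

By centering, zero features give the output $y(0)$ at every node of every graph. Lemma 1 therefore gives the *trivial bound* $2\|X\|_\mu$ for the difference of outputs on any two nonnegative $\mu$-symmetric contractions.

At a node more than $j$ hops from $V$, the values $m_1,\dots,m_j$ are unaffected by deleting $V$. This proves the case $k>K$. We proceed by downward induction on $k$, for all $\gamma$ at once, and may assume $a>0$.

Put $n=K-k+1$, and choose a power of two $\tau_0$ with
$$4a^{1/n}/\gamma\le\sqrt{\tau_0}<8a^{1/n}/\gamma.$$
If $\tau_0>1$, the trivial bound suffices. Otherwise $a\le1$, and
$$a/\sqrt\tau\le\gamma a^{1-1/n}/4\le\gamma/4\qquad(\tau\ge\tau_0).\tag{8}$$

Form $H^\tau$ by dividing the block $H_{VU}$ by $\tau$, and multiply the masses on $V$ by $\tau$. The matrix $H^\tau$ is symmetric for these masses. Its off-diagonal blocks have norm at most $a/\sqrt\tau$, so it is a contraction for $\tau\ge\tau_0$. For $b\in\{0,1\}$, let $Y(\tau,b)$ be its output on $O$ with features $(X_U,bX_V)$.

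**Reflection.** Let $\tau\ge\tau_0$, and assume $b=0$ or $\tau\le1$. Add to $H^\tau$ a copy $U'$ of $U$, with the same masses and features, attached to $V$ exactly as $U$ is. The two copies have equal states, so $V$ receives twice its former input from $U$. The output on $O$ is therefore $Y(\tau/2,b)$.

The enlarged graph has norm at most $1-\gamma+\sqrt2\gamma/4\le1-\gamma/2$ and feature norm at most $\sqrt2\|X\|_\mu$. The set $U'$ is at least $k+1$ hops from $O$. Deleting it and applying the induction hypothesis gives
$$\|Y(\tau/2,b)-Y(\tau,b)\|_\mu\le C\,(a/\sqrt\tau)^{1/(n-1)}\|X\|_\mu,\tag{9}$$
where the right side is replaced by zero if $n=1$. By (8), these bounds sum over dyadic $\tau\ge\tau_0$ to at most $Ca^{1/n}\|X\|_\mu$.

**Deleting $V$.** Start from the original output $Y(1,1)$.

1. Halve $\tau$ until it equals $\tau_0$. By (9), this costs at most $Ca^{1/n}\|X\|_\mu$.
2. Change $b$ to zero. By Lemma 1, this costs at most $\sqrt{\tau_0}\|X\|_\mu$.
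3. Double $\tau$ indefinitely. By (9), this costs at most $Ca^{1/n}\|X\|_\mu$.

In the limit, $V$ has zero features and receives nothing from $U$, so it sends only zero messages. By continuity, $Y(\tau,0)$ converges to the output with $V$ deleted. ∎

## D PROOF FOR THEOREM 2(a)

By scaling $y$, it suffices to treat $M_+\le1$. The operator norm is monotone on nonnegative matrices. Passing through the entrywise minimum of $A$ and $B$, we may therefore assume $E=B-A\ge0$ and $\|E\|_{\rm op}\le\varepsilon$, with $\varepsilon>0$. Below, $C$ depends only on $K$.

**Step 1: making room below norm one.** On $\{0,\dots,K\}$, define $\Pi_{01}=1$ and $\Pi_{j,j\pm1}=\frac12$ for $j\ge1$, whenever the index is in range. All other entries are zero. This matrix is symmetric for the masses $(1,2,\dots,2)$. With $\alpha=\pi/(2K+2)$, it has the positive eigenvector $(\cos j\alpha)_j$, so its norm is $\cos\alpha=:1-\gamma$.

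Set $\hat A=\Pi\otimes A$ and $\hat E=\Pi\otimes E$. Let $\nu$ be the corresponding masses, and let $\hat X$ equal $X$ on each copy. Then
$$\|\hat A\|_\nu\le1-\gamma,\qquad\|\hat E\|_\nu\le\varepsilon,\qquad\xi:=\|\hat X\|_\nu=\sqrt{2K+1}\,\|X\|_F.$$
Every row of $\Pi$ except the last sums to one. By induction on rounds, copy $j$ reproduces $m_1,\dots,m_{K-j}$ of the original run, so copy $0$ reproduces its output. The same holds for $B$. It remains to bound $\|F(\hat A+\hat E,\hat X)-F(\hat A,\hat X)\|_\nu$.

**Step 2: chains.** Choose an integer $L$ such that $\theta=2^{-L}$ satisfies $4\varepsilon/\gamma\le\theta<8\varepsilon/\gamma$. If $L\le0$, the trivial bound proves (3), so assume $L\ge1$.

A *chain* is a sequence $c=(c_0,\dots,c_k)$ of pairs $c_j=(\mu_j,b_j)$ such that:

- $c_0=(1,1)$;
- each $\mu_j\ge\theta$ is a power of two, and $b_j\in\{0,1\}$;
- $\mu_j\le1$ whenever $b_j=1$.

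Its graph has $k+1$ *sheets*. Sheet $j$ is a copy of $\hat A$ with masses $\mu_j\nu$ and features $b_j\hat X$, and it receives messages from each adjacent sheet through $\hat E/\mu_j$. This graph is nonnegative and symmetric for its masses. The block between sheets $j$ and $j+1$ has norm at most $\varepsilon/\sqrt{\mu_j\mu_{j+1}}$. Hence the whole matrix has norm at most $1-\gamma+2\varepsilon/\theta\le1-\gamma/2$. The features have norm at most $\sqrt{k+1}\,\xi$.

Write $[c]$ for the output on sheet $0$. Let $\Delta(c)$ be the $\nu$-norm of its change when the last sheet is deleted, and let $\Delta_k$ be the supremum of $\Delta(c)$ over chains with last index $k$. Since
$$[c_0]=F(\hat A,\hat X),\qquad[c_0,c_0]=F(\hat A+\hat E,\hat X),$$
we need to bound $\Delta_1$. By locality, $\Delta_k=0$ for $k>K$.

If $k=K$, only the first message of the last sheet can influence $[c]$, so $[c]$ does not depend on $\mu_K$. Setting $\mu_K=1$ and applying Lemma 3 at distance $K$ yields
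$$\Delta(c)\le C\varepsilon\xi/\sqrt{\mu_{K-1}}.\tag{10}$$
For $K=1$ this finishes the proof. In general it gives $\Delta_K\le C\sqrt\theta\,\xi$.

**Step 3: changing the last mass.** Let $1\le k<K$. Suppose the chain $c'$ arises from the chain $c$ by halving $\mu_k$. By symmetry,
$$[c']=[c_0,\dots,c_{k-1},c_k,c_{k-1},\dots,c_0].$$
The reflected sequence and all its prefixes are chains. Deleting its last $k$ sheets one at a time leaves $c$, so
$$\|[c']-[c]\|_\nu\le\sum_{l=k+1}^K\Delta_l.\tag{11}$$
If $k=K-1$, only the deletion of sheet $K$ has any effect, and (10) gives the sharper estimate
$$\|[c']-[c]\|_\nu\le C\varepsilon\xi/\sqrt{\mu_k}.\tag{12}$$

**Step 4: deleting the last sheet.** For $1\le k<K$, proceed as follows.

1. If $b_k=1$, halve $\mu_k$ until it equals $\theta$, which takes at most $L$ steps. Then set $b_k=0$, which costs at most $\sqrt\theta\,\xi$ by Lemma 1.
2. Double $\mu_k$ until $\mu_k\ge\theta^{-K}$, which takes at most $(K+1)L$ steps.
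3. The last cut now has norm at most $\varepsilon\theta^{(K-1)/2}\le\theta^{K/2}$. The exponent in Lemma 3 is at least $1/K$, so deleting the sheet costs at most $C\sqrt\theta\,\xi$.

For $k=K-1$, the costs (12) form two geometric series, each with sum at most $C\varepsilon\xi/\sqrt\theta$. Thus $\Delta_{K-1}\le C\sqrt\theta\,\xi$. For smaller $k$, (11) gives
$$\Delta_k\le C\sqrt\theta\,\xi+(K+2)L\sum_{l>k}\Delta_l.$$
Downward induction yields $\Delta_k\le C\sqrt\theta\,L^{K-1-k}\xi$ for $1\le k<K$. Taking $k=1$ proves (3). ∎

## E PROOF FOR THEOREM 2(b)

For $K=1$, take $F=AX$. For $K\ge2$, put $q=\varepsilon^{1/(2K)}$ and $\ell=\log(1/q)$. With $C$ depending only on $K$, we have $\ell^{-1}\le C$ and $q\le C\ell^{-2K}$.

**The network.** Let $g_1$ equal $1$ on $(-\infty,1]$, vanish on $[2,\infty)$, and be affine in between. For $2\le k<K$, let $g_k(m)$ equal $1$ for $m\le q^{2k+1}$, vanish for $m\ge q^{2k}$, and be affine in $\log m$ in between. Let $h(m)=\min\{|m|,\varepsilon\}/\sqrt\varepsilon$, and define
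$$u_0=\min\{|x|,1\},\qquad s_k=u_{k-1}^2,\qquad u_k=u_{k-1}g_k(m_k),\qquad y=u_{K-1}h(m_K).$$
This network is centered and locally Lipschitz. On the stated input, every $m_k$ equals $\varepsilon=q^{2K}$ and every $u_k$ equals $1$, so $y=\sqrt\varepsilon$. Without the edge, $y=0$. It therefore suffices to prove $M_+\le C\ell^{-(K-2)}$ and then rescale $y$.

**Feature stability.** Fix any $A\in\mathcal A_+$, and move the features along a line at unit speed. All quantities above are Lipschitz in time. We work at a time when they are all differentiable, and denote derivatives by dots. Since $0\le u_k\le u_{k-1}$, we have $m_1\ge\dots\ge m_K\ge0$ at each node. Define
$$e_k=\sum_im_{k,i}\dot u_{k,i}^2,\qquad p_k=\sum_{i:\,m_{k,i}>0}u_{k-1,i}^2\frac{\dot m_{k,i}^2}{m_{k,i}}.$$
Cauchy–Schwarz gives $\dot m_{k+1,i}^2\le4m_{k+1,i}\sum_jA_{ij}\dot u_{k,j}^2$. By the symmetry of $A$,
$$p_{k+1}\le4\sum_jm_{k+1,j}\dot u_{k,j}^2\le4e_k.\tag{13}$$

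The product rule gives, at each node,
$$|\dot u_k|\le\big(|\dot u_0|+|\dot m_1|\big)+\sum_{l=2}^ku_{l-1}\frac{|\dot m_l|}{\ell\,m_l}\,\mathbf 1[m_l\ge q^{2l+1}].$$
The term in parentheses has Euclidean norm at most $3$ over the nodes, because $\|A\|_{\rm op}\le1$. Also, $\dot u_k=0$ wherever $u_k=0$, because $u_k\ge0$. Hence only nodes with $m_1<2$ contribute to $e_1$, and $e_1\le18$.

For $k\ge2$, only nodes with $m_k<q^{2k}$ contribute to $e_k$. At such a node, $m_k/m_l\le q$ whenever $2\le l<k$ and $m_l\ge q^{2l+1}$. Consequently
$$e_k\le K\Big(9q+q\ell^{-2}\sum_{l=2}^{k-1}p_l+\ell^{-2}p_k\Big).$$
With (13), induction gives $e_k\le C\ell^{-2(k-1)}$ for $1\le k<K$.

Finally, $h(m)^2\le m$ for $m\ge0$. The squared time derivative of $h(m_K)$ is at most $\dot m_K^2/m_K$ where $m_K>0$, and is zero where $m_K=0$. Therefore
$$\|\dot{\mathbf y}\|^2\le2p_K+2e_{K-1}\le10e_{K-1}\le C\ell^{-2(K-2)}.$$
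Integrating along the line completes the proof. ∎

## F PROOF FOR THEOREM 3

**Sufficiency.** Sum (4) over the nodes of two runs on the same $A\in\mathcal A$, so that $\delta\mathbf m=A\,\delta\mathbf s$. The terms with $\Gamma$ sum to $\operatorname{tr}(\delta\mathbf s\,\Gamma\,\delta\mathbf s^{\mathsf T}A)=0$. Moreover $\|A\,\delta\mathbf s\,Q^{1/2}\|_F\le\|\delta\mathbf s\,Q^{1/2}\|_F$. Hence $M\le\upsilon$.

**Necessity.** Let $\mathcal C$ be the convex cone generated by the triples
$$\big(|\delta y|^2-\upsilon^2|\delta x|^2,\quad\delta s\,\delta s^{\mathsf T}-\delta m\,\delta m^{\mathsf T},\quad\tfrac12(\delta s\,\delta m^{\mathsf T}-\delta m\,\delta s^{\mathsf T})\big).$$
We claim that it is disjoint from $\mathcal D=\{(t,Y,0):t>0,\ Y\succeq0\}$.

Suppose that a combination of pairs $(z_i,z_i')$ with coefficients $\mu_i>0$ lies in $\mathcal D$. Put $\mathbf a=D_\mu^{1/2}\delta\mathbf s$ and $\mathbf b=D_\mu^{1/2}\delta\mathbf m$. Then $\mathbf b^{\mathsf T}\mathbf b\preceq\mathbf a^{\mathsf T}\mathbf a$ and $\mathbf a^{\mathsf T}\mathbf b$ is symmetric. So $\mathbf av\mapsto\mathbf bv$ is a well-defined symmetric contraction, which extends by Fact 2 to some $H\in\mathcal A$. With $P=D_\mu^{-1/2}HD_\mu^{1/2}$ we have $\mathbf m-P\mathbf s=\mathbf m'-P\mathbf s'$. The two families of states are thus runs with a common offset. Lemma 2 makes the first coordinate of the combination nonpositive, a contradiction.

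Separating $\mathcal C$ from $\mathcal D$ gives a nonzero triple $(\lambda,Q,\Gamma)$, with $\lambda\ge0$, $Q\succeq0$ and $\Gamma$ skew, such that for all $z,z'$,
$$\lambda(|\delta y|^2-\upsilon^2|\delta x|^2)+\delta s^{\mathsf T}Q\,\delta s-\delta m^{\mathsf T}Q\,\delta m+\delta s^{\mathsf T}\Gamma\,\delta m\le0.$$
It remains to exclude $\lambda=0$. In that case, take $z'=0$ and sum over the spanning run of Appendix A. This gives $(1-\|A_0\|_{\rm op}^2)\|\mathbf s_0Q^{1/2}\|_F^2\le0$, so $Q=0$. Hence $\Gamma\ne0$, and $s(z)^{\mathsf T}\Gamma m\le0$ for every $z$.

Let $k$ be the last round whose block column $\Gamma_{\cdot k}$ is nonzero. By skew symmetry, the block rows after $k$ also vanish. Thus $s^{\mathsf T}\Gamma m$ is affine in $m_k$, with slope $s^{\mathsf T}\Gamma_{\cdot k}$. An affine function bounded above has zero slope, so $s(z)^{\mathsf T}\Gamma_{\cdot k}=0$ for all $z$. The messages span $\mathbb R^d$, so $\Gamma_{\cdot k}=0$, a contradiction. Dividing by $\lambda$ gives (4). ∎

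## G PROOF FOR COROLLARY 1

Align two graphs by an optimal permutation, and change first the features and then the edges. Theorem 1 gives the stated Lipschitz constant. For nonnegative graphs, Theorem 2(a) gives
$$|f(G_1)-f(G_2)|\le M_+\big(\eta+C_KR\,w_K(\eta)\big),\qquad\eta=\eta(G_1,G_2).$$

For $W>0$ and $t\ge0$ we have $w_K(t)\le C_K\,w_K(W)(1+t/W)$. For $t\ge W$, this holds because $w_K(t)/t$ is nonincreasing. For $0<t<W$, it follows from $\log(2+1/t)\le\log(2+1/W)+\log(W/t)$.

Taking expectations under an optimal coupling of the two domains proves both bounds, after enlarging $C_K$. If $W=0$, then $\eta=0$ almost surely under that coupling, and both bounds are immediate. ∎
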